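# Optimal Pessimism for Offline Reinforcement Learning with Linearly Structured $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-rectangular linear robust regularized Markov decision process ($d$-RRMDP) with horizon $H$, an adversary perturbs $d$ latent transition factors and pays $\lambda$ times an $f$-divergence. Tang, Liu and Xu bound the offline suboptimality gap by a coefficient $\beta\gtrsim dH$ times an uncertainty function, and their lower bound is smaller by the whole factor $\beta$. We determine the optimal coefficient, up to logarithms, for total variation (TV) and every superlinear $f$-divergence, including KL and $\chi^2$. Let $b_h=\min\{H-h,\lambda\}$ for TV and $b_h=\lambda f^*((H-h)/\lambda)$ otherwise. For their uncertainty function, the optimal coefficient at step $h$ is $\sqrt d\,b_h$. For a batchwise version of it, the optimal coefficient is $b_h$, with no dimension factor. One algorithm attains both bounds without any coverage assumption. With $K$ trajectories and batchwise partial coverage constant $c^\dagger$, its gap is $\tilde O(d\sum_h b_h/\sqrt{c^\dagger K})$. This improves the known rates by a factor of at least $d$, and is minimax optimal for small $c^\dagger$ and large $K$.

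## 1 Introduction

Robust offline reinforcement learning (RL) seeks a policy that is learned from logged data and still performs well when the dynamics change. Tang et al. (2025) introduced the $d$-RRMDP as a model of this problem with linear function approximation. Their main theorem bounds the suboptimality of the algorithm R2PVI by

$$2\beta\sup_{P\in\mathcal U^\lambda(P^0)}\sum_{h=1}^H\mathbb E^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\mathbf 1_i\|_{\Lambda_h^{-1}}\,\Big|\,s_1=s\Big].\tag{1}$$

Up to logarithms, $\beta$ is $dH$ for TV, $d\lambda e^{H/\lambda}\sqrt{1+H/\lambda}$ for KL, and $dH(1+H/\lambda)$ for $\chi^2$.

Two issues remain. *The gap:* their lower bound has a universal constant in place of $\beta$, and they leave tighter bounds as an open problem. *The source of hardness:* their hard instances hide the reward parameter behind Gaussian noise, so they do not measure the cost of learning the dynamics. This leads to the question:

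> *What is the smallest possible coefficient in (1), as a function of the dimension, the horizon, the regularizer and the divergence?*

We answer it up to logarithmic factors. Our contributions are as follows.

- We replace $\beta$ in (1) by the step-dependent coefficient $\tilde O(\sqrt d\,b_h)$, under the same assumptions and for a larger class of divergences.
- We remove the remaining $\sqrt d$ when $\Lambda_h$ is replaced by a rescaled harmonic mean of batch covariance matrices. This bound has no lower-order term. It comes from a value iteration that descends slowly from optimistic values.
- We prove matching lower bounds for both results, with known rewards. They also identify the minimax rate under batchwise partial coverage.

**Notations.** We write $[H]=\{1,\dots,H\}$, $\mathbf 1_i$ for the $i$-th basis vector, and $\|x\|_M=\sqrt{x^\top Mx}$. The infimum and supremum of a function $V$ are $V_{\min}$ and $V_{\max}$. Inequalities, maxima and scalar maps act entrywise. Throughout, $H,K\ge2$, $\delta\in(0,1)$, and

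$$\iota=\log(3dHK/\delta),\qquad J=\lceil\log_2H\rceil,\qquad T=3HJ,\qquad n=\lfloor K/T\rfloor.$$

The symbol $\tilde O$ hides powers of $\iota$ only.

## 2 Related Work

**Robust linear MDPs.** Ma et al. (2022) and Blanchet et al. (2023) studied the constrained model, in which each factor lies in a divergence ball. For TV balls, Liu and Xu (2024) and Wang et al. (2024) obtained the coefficient $\tilde O(\sqrt dH)$. They also gave variance-weighted bounds under full coverage, which retain a factor $\sqrt d$. Our first upper bound brings the order $\sqrt d$ to the regularized model, and our second goes below it.

**RRMDPs and recursive risk measures.** The regularized formulation is due to Yang et al. (2023) and Zhang et al. (2024). He et al. (2025) and Gu et al. (2025) treat online versions. By duality, an $f$-divergence penalty corresponds to an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). Wang et al. (2026) study offline RL with this criterion, and their tabular bonus contains a step-dependent utility range similar to $b_h$. They apply the criterion to the whole next-state law, whereas a $d$-RRMDP applies it to each unobserved factor. Mortensen and Talebi (2026) show that recursive certainty equivalents are not PAC learnable unless the utility has full domain, which corresponds to superlinearity of $f$.

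**Variance reduction.** With trajectory data, the estimate at step $h+1$ depends on the samples used at step $h$. The usual remedies are covering arguments, $H$-fold splitting (see Jin et al., 2021), and reference-advantage decompositions under full coverage (Xiong et al., 2022). We instead borrow the main idea of Jin et al. (2024): truncate each value update and estimate the increments on fresh samples. That idea builds on Sidford et al. (2018) and Nguyen et al. (2017). Lee et al. (2025) use recursive sampling to obtain span-dependent bounds. We add a multiplicative truncation suited to nonlinear backups, a descent from above with staggered stopping times, and a dyadic merging of time blocks.

## 3 Problem Formulation

We use the model of Tang et al. (2025), with state space $\mathcal S$ and finite action space $\mathcal A$.

**Assumption 3.1.** A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known, with $\|\theta_h\|_2\le\sqrt d$. The nominal kernel is $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}^0$ for unknown $\mu^0_{h,i}\in\Delta(\mathcal S)$.

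**The $d$-RRMDP.** For a divergence $D$ and $\lambda>0$, define

$$\rho_{h,i}(V)=\inf_{\mu\in\Delta(\mathcal S)}\big\{\mathbb E_\mu V+\lambda D(\mu\|\mu^0_{h,i})\big\}.$$

This map is monotone, commutes with adding constants, and satisfies $V_{\min}\le\rho_{h,i}(V)\le\mathbb E_{\mu^0_{h,i}}V$. By Tang et al. (2025, Sections 3 and 4), the robust regularized values of a Markov policy $\pi$ are determined by $V^\pi_{H+1}=0$ and

$$Q_h^\pi(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\rho_{h,i}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a).\tag{2}$$

They also show that a deterministic policy $\pi^\star$ attains $V_h^\star=\sup_\pi V_h^\pi$ at all steps and states.

**Divergences.** We consider two cases.

- *TV.* Here $D$ is the usual total variation distance. Put $R_h=b_h=\min\{H-h,\lambda\}$.
- *Superlinear.* Here $D(\mu\|\mu^0)=\mathbb E_{\mu^0}f(d\mu/d\mu^0)$ if $\mu\ll\mu^0$, and $D=\infty$ otherwise. The function $f:[0,\infty)\to[0,\infty]$ is closed, convex and finite on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f(x)/x\to\infty$. Put
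$$g(y)=\lambda f^*(y/\lambda)=\sup_{x\ge0}\{xy-\lambda f(x)\},\qquad R_h=H-h,\qquad b_h=g(H-h).$$

For differentiable $f$, the condition $f'(1)=0$ is a normalization, since adding a multiple of $x-1$ does not change $D$. The function $g$ is finite, convex and nondecreasing, with $g(0)=0$ and $g(y)\ge y$. Hence $R_h\le b_h$ in both cases. In particular,

$$\text{KL: }\ b_h=\lambda\big(e^{(H-h)/\lambda}-1\big),\qquad\quad \chi^2:\ \ b_h=(H-h)+\frac{(H-h)^2}{4\lambda}.$$

**Offline dataset and learning goal.** The data are $K$ i.i.d. trajectories of a behavior policy in the nominal environment. We write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$. The goal is to make $\mathrm{SubOpt}(\hat\pi,s)=V_1^\star(s)-V_1^{\hat\pi}(s)$ small. As in Tang et al. (2025), $\mathcal U^\lambda(P^0)$ consists of the kernels whose rows have the form $\sum_i\phi_i(s,a)\mu_{h,i}$ with $\lambda D(\mu_{h,i}\|\mu_{h,i}^0)\le(V^\star_{h+1})_{\max}$.

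## 4 Robust Regularized Descending Value Iteration (R2DVI)

R2DVI computes two sets of pessimistic weights and keeps their entrywise maximum. For $w\in\mathbb R^d$, write

$$V_h[w](s)=\max_a\{r_h(s,a)+\langle\phi(s,a),w\rangle\}.$$

### 4.1 Duality Estimation

For $h<H$, define a set $\Psi_h$ of at most $HK$ transformations of a value function.

- For TV, $\Psi_h$ contains only $\psi[V]=\min\{V,V_{\min}+\lambda\}$.
- In the superlinear case, it contains $\psi_\alpha[V]=\alpha-g(\alpha-V)$ for $\alpha\in\{0,\frac1K,\dots,H-h-\frac1K\}$.

**Proposition 4.1.** For $h<H$ and $V:\mathcal S\to[0,H-h]$,

$$\rho_{h,i}(V)-b_h/K\le\max_{\psi\in\Psi_h}\mathbb E_{\mu^0_{h,i}}\psi[V]\le\rho_{h,i}(V)\le V_{\min}+R_h.$$

Moreover, $\psi[V]_{\max}-\psi[V]_{\min}\le b_h$ for every $\psi\in\Psi_h$.

We estimate these expectations by ridge regression. On the full dataset, put

$$\Lambda_h=\sum_{\tau=1}^K\phi_h^\tau\phi_h^{\tau\top}+\mathbf I,\qquad\hat{\mathbb E}_{h,i}F=\mathbf 1_i^\top\Lambda_h^{-1}\sum_{\tau=1}^K\phi_h^\tau F(s_{h+1}^\tau),\qquad u_{h,i}=\|\mathbf 1_i\|_{\Lambda_h^{-1}}.$$

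Also split the first $nT$ trajectories into $T$ batches of size $n$. Define $\Lambda_{h,k}$, $\hat{\mathbb E}^k_{h,i}$ and $u_{h,i,k}$ in the same way from batch $k$, with ridge term $\mathbf I/(dT)$. Finally, put

$$\bar\Lambda_h^{-1}=\frac1{T^2}\sum_{k=1}^T\Lambda_{h,k}^{-1},\qquad\bar u_{h,i}=\|\mathbf 1_i\|_{\bar\Lambda_h^{-1}}.$$

### 4.2 The Full-Sample Pass

The penalty in (1) is linear in $\phi$, so it can be absorbed into the weights. A union bound then needs to cover only $d$ parameters.

**Algorithm 1.** Set $w_H=0$. For $h=H-1,\dots,1$:

1. Let $V=V_{h+1}[w_{h+1}]$ and $U=V-V_{\min}$.
2. For each $i$, compute
$$\ell_{h,i}=\max_{\psi\in\Psi_h}\big\{\psi[U]_{\min}+\hat{\mathbb E}_{h,i}(\psi[U]-\psi[U]_{\min})\big\}-4\sqrt{d\iota}\,b_hu_{h,i}.$$
3. Let $x_{h,i}$ be the largest element of $\{0,R_h/K,\dots,R_h\}$ not exceeding $\max\{\ell_{h,i},0\}$. Set $w_{h,i}=V_{\min}+x_{h,i}$.

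### 4.3 The Batched Descent

Using a fresh batch for each update avoids this union bound, but inflates each regression error by about $\sqrt T$. We compensate by regressing only increments of size $\tilde O(b_h/H)$. Their errors form a martingale, so the total error is within logarithms of that of a single full-sample regression.

The speed of descent is limited by the following map, where $m<H$ is specified by the algorithm:

$$\sigma(x)=\begin{cases}x-R_m/H&\text{(TV)},\\ \vartheta(x+1/K)-1/K,\quad\vartheta=(HK+1)^{-1/H}&\text{(superlinear)}.\end{cases}$$

It is increasing, and $\sigma(x)\le x$ for $x\ge0$. Put $\eta_h=2\iota b_h/H$.

**Proposition 4.2.**

(i) At every step, $V_h[\sigma(w)]\ge\sigma(V_h[w])$ and $\rho_{h,i}(\sigma(V))\ge\sigma(\rho_{h,i}(V))$.

(ii) If $h\le m$, $V:\mathcal S\to[0,H-h]$ and $\sigma(V)\le V'\le V$, then $|\psi[V']-\psi[V]|\le\eta_h$ for all $\psi\in\Psi_h$.

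The multiplicative form of $\sigma$ is what makes (ii) depend on $g$ itself and not on its derivative.

**Algorithm 2.** Start with $w_h=0$ for all $h$, and partition $[H]$ into singleton blocks. Run $J$ phases, each with $3H$ fresh batches. In each phase, pair consecutive blocks, leaving an unpaired last block unchanged. Merge all pairs $[p,m]$, $[m+1,q]$ in parallel, as follows.

1. Put $\underline c=V_{m+1}[w_{m+1}]_{\min}$ and $\overline c=\min\{\underline c+R_m,\ q-m\}$.
   - For $h\in[p,m]$, set $\underline w_h=w_h+\underline c$ and $w_h^0=w_h+\overline c$.
   - For $h\in[m+1,q]$, set $\underline w_h=w_h^t=w_h$ for all $t$.

   Write $V_h^t=V_h[w_h^t]$. In steps 2 and 3, the indices range over $h\in[p,m]$, $i\in[d]$ and $\psi\in\Psi_h$.

2. Open the first $H$ batches of the phase. With $F=\psi[V^0_{h+1}]$ and $k$ ranging over these batches, set
$$z_{h,i,\psi}=F_{\min}+\sum_k\hat{\mathbb E}^k_{h,i}\big((F-F_{\min})/H\big).$$

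3. For $t=1,\dots,2H$:
   - Let $A_{h,i}$ be the sum of $u_{h,i,k}^2$ over the batches opened so far in this phase. Compute
   $$\ell^t_{h,i}=\max_\psi z_{h,i,\psi}-6\eta_h\sqrt{\iota A_{h,i}}.$$
   - If $t>2H-h$, set $w_h^t=w_h^{t-1}$. Otherwise set
   $$w_{h,i}^t=\max\big\{\underline w_{h,i},\ \sigma(w_{h,i}^{t-1}),\ \min\{w_{h,i}^{t-1},\ell^t_{h,i}\}\big\}.\tag{3}$$
   - After all these updates, open the next batch $k$ and add $\hat{\mathbb E}_{h,i}^k(\psi[V_{h+1}^t]-\psi[V_{h+1}^{t-1}])$ to $z_{h,i,\psi}$.

4. Set $w=w^{2H}$ on the merged block $[p,q]$.

After $J$ phases the only block is $[1,H]$.

**Output of R2DVI.** Let $\hat w$ be the entrywise maximum of the outputs of Algorithms 1 and 2. Return

$$\hat\pi_h(s)\in\arg\max_a\{r_h(s,a)+\langle\phi(s,a),\hat w_h\rangle\}.$$

The procedure uses polynomially many ridge regressions. Like R2PVI for TV and $\chi^2$, it also evaluates minima of value functions.

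## 5 Suboptimality Analysis

### 5.1 Instance-Dependent Upper Bound

For positive definite matrices $M=(M_h)_{h\in[H]}$, define

$$\Phi(M,s)=\sup_{P\in\mathcal U^\lambda(P^0)}\sum_{h=1}^Hb_h\,\mathbb E^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\mathbf 1_i\|_{M_h^{-1}}\,\Big|\,s_1=s\Big].$$

**Theorem 5.1.** Let Assumption 3.1 hold, and let $D$ be TV or superlinear. With probability at least $1-\delta$, the output of R2DVI satisfies both of the following for all $s\in\mathcal S$:

$$\text{(a)}\quad\mathrm{SubOpt}(\hat\pi,s)\le10\sqrt{d\iota}\;\Phi(\Lambda,s),\qquad\quad\text{(b)}\quad\mathrm{SubOpt}(\hat\pi,s)\le73J\iota^{3/2}\,\Phi(\bar\Lambda,s).$$

**Remark 5.2.** Part (a) uses the same matrices and kernels as (1). Up to logarithms, it is smaller by a factor of at least $\sqrt d$ on every instance. For TV, it also replaces $H$ by $\min\{H,\lambda\}$. For KL, $b_h\to H-h$ as $\lambda\to\infty$, whereas $\beta$ diverges.

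To interpret (b), let $G_h=\sum_\tau\phi_h^\tau\phi_h^{\tau\top}$. If every batch has Gram matrix at least $G_h/(CT)$ for some $C\ge1$, then $\bar\Lambda_h^{-1}\preceq C(G_h+\mathbf I/d)^{-1}$. Thus batching costs only a constant when the batches are representative.

### 5.2 Instance-Independent Upper Bound

Call a set of $N$ trajectories *$c^\dagger$-covering* if, for all $h,i,s$ and $P\in\mathcal U^\lambda(P^0)$,

$$\sum_{\tau}\phi_h^\tau\phi_h^{\tau\top}\succeq Nc^\dagger\,\mathbb E^{\pi^\star,P}[\phi_i^2(s_h,a_h)\mid s_1=s]\,\mathbf 1_i\mathbf 1_i^\top,\tag{4}$$

where the sum runs over that set. The partial coverage assumption of Tang et al. (2025) says that the whole dataset is $c^\dagger$-covering. Let $B=\sum_hb_h$.

**Corollary 5.3.** On the event of Theorem 5.1, the following hold for all $s$.

(a) If the dataset is $c^\dagger$-covering, then $\mathrm{SubOpt}(\hat\pi,s)\le10\sqrt\iota\,d^{3/2}B/\sqrt{c^\dagger K}$.

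(b) If $K\ge T$ and every batch is $c^\dagger$-covering, then $\mathrm{SubOpt}(\hat\pi,s)\le104J\iota^{3/2}\,dB/\sqrt{c^\dagger K}$.

The batchwise condition follows from population coverage once $K$ is large enough.

**Proposition 5.4.** Let $\Sigma_h=\mathbb E[\phi_h^\tau\phi_h^{\tau\top}]$, with pseudoinverse $\Sigma_h^+$. Suppose that (4) holds with its left side replaced by $N\Sigma_h/2$, and that $\phi_h^{\tau\top}\Sigma_h^+\phi_h^\tau\le\kappa$ almost surely. If $n\ge8\kappa\log(dHT/\delta)$, then with probability at least $1-\delta$ all batches are $c^\dagger$-covering.

**Table 1.** Suboptimality gap multiplied by $\sqrt{c^\dagger K}$, up to logarithms. The KL row is stated for $1\le\lambda\le H$.

| Divergence | R2PVI (Tang et al., 2025) | R2DVI, same assumption | R2DVI, batchwise coverage (matched by Corollary 5.6) |
|---|---|---|---|
| TV | $d^2H^2$ | $d^{3/2}H\min\{H,\lambda\}$ | $dH\min\{H,\lambda\}$ |
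| KL | $d^2H^{3/2}\lambda^{1/2}e^{H/\lambda}$ | $d^{3/2}\lambda^2e^{H/\lambda}$ | $d\lambda^2e^{H/\lambda}$ |
| $\chi^2$ | $d^2H^2(1+H/\lambda)$ | $d^{3/2}H^2(1+H/\lambda)$ | $dH^2(1+H/\lambda)$ |
| Superlinear $f$ | not covered | $d^{3/2}B$ | $dB$ |

### 5.3 Information-Theoretic Lower Bound

**Theorem 5.5.** Let $D$ be TV or superlinear, and let $\lambda>0$, $H\ge2$ and $d\ge6$. There is an $\epsilon_0>0$, depending only on these, with the following property. Let $\epsilon_1,\dots,\epsilon_H\in(0,\epsilon_0]$ and $K\ge80dH/\min_h\epsilon_h^2$.

For each of (a) and (b) below, there is a finite family of $d$-RRMDPs on two states $\{s_+,s_-\}$ with common features, rewards and behavior policy. For every algorithm, some member of the family satisfies, with probability at least $1/8$,

$$\mathrm{SubOpt}(\hat\pi,s_+)\ge\frac1{32}\sum_{h=1}^Hb_h\epsilon_h$$

together with the following bound, for all $h$ and all coordinates $i$ used by $\pi^\star$:

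$$\text{(a)}\quad u_{h,i}\le3\epsilon_h/\sqrt d,\qquad\qquad\text{(b)}\quad\bar u_{h,i}\le13\epsilon_h.$$

In particular, on this event the gap is at least $\sqrt d\,\Phi(\Lambda,s_+)/96$ in case (a), and at least $\Phi(\bar\Lambda,s_+)/416$ in case (b).

Hence both parts of Theorem 5.1 are optimal up to logarithms. Since the $\epsilon_h$ can be chosen separately, the coefficient at each individual step is optimal too. Appendix C.1 gives $\epsilon_0$ explicitly for TV, KL and $\chi^2$.

**Corollary 5.6.** Let $D,\lambda,H,d,\epsilon_0$ be as in Theorem 5.5. Suppose $c^\dagger\le10^{-6}\min\{1,d/H\}$ and $K\ge d^2/(c^\dagger\epsilon_0^2)$. For every algorithm there is an instance on which, with probability at least $1/8$, every batch is $c^\dagger$-covering and

$$\mathrm{SubOpt}(\hat\pi,s_+)\ge\frac{dB}{1200\sqrt{c^\dagger K}}.$$

For KL with $1\le\lambda\le H$, the required sample size therefore contains the factor $e^{2H/\lambda}$. In the tabular discounted problem, the corresponding factor is $e^{H/\lambda}$, with $H$ the effective horizon (Bahrami et al., 2026). The exponent doubles in our instances because each unknown factor is observed only inside a mixture.

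## 6 Conclusion

We determined, up to logarithms, the optimal coefficient in the offline guarantee for $d$-RRMDPs, for TV and all superlinear divergences. Our lower bounds are worst-case statements in the parameter ranges given, and they leave room for variance-dependent gains on easier instances. If only the whole dataset is assumed to be covering, our instance-independent bounds still differ by $\sqrt d$. Whether unrepresentative batches really force this loss remains open.

## A Proof of Properties of $d$-RRMDPs

### A.1 Proof of Proposition 4.1

We always have $\rho_{h,i}(V)\le V_{\max}\le V_{\min}+H-h$. For TV, all claims now follow from Lemma D.1(i).

In the superlinear case, use Lemma D.1(ii). The function $\alpha\mapsto\alpha-g(\alpha-x)$ is concave and is maximized at $\alpha=x$. So the supremum over $\alpha$ can be restricted to $[0,H-h]$. Each such $\alpha$ has a grid point in $[\alpha-1/K,\alpha]$. Since $g$ is nondecreasing, moving to that point loses at most $1/K\le b_h/K$.

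Finally, the oscillation of $\psi_\alpha[V]$ is at most $g(\alpha)-g(\alpha-H+h)$. By convexity, this is at most $g(H-h)-g(0)=b_h$. ∎

### A.2 Proof of Proposition 4.2

(i) In both cases $\sigma(x)=\vartheta x-c$ for some $\vartheta\in(0,1]$ and a constant $c$. Rewards and divergences are nonnegative, so

$$r_h+\vartheta\langle\phi,w\rangle\ge\vartheta(r_h+\langle\phi,w\rangle),\qquad\vartheta\,\mathbb E_\mu V+\lambda D\ge\vartheta(\mathbb E_\mu V+\lambda D).$$

Take the maximum over $a$ in the first inequality and the infimum over $\mu$ in the second. Then subtract $c$, using $\sum_i\phi_i=1$.

(ii) For TV, $\psi$ is monotone and commutes with constants. The difference is therefore at most $R_m/H\le b_h/H$.

In the superlinear case, fix $s$ and put $y=V(s)+1/K$ and $y'=V'(s)+1/K\in[\vartheta y,y]$. The function $\varphi(x)=-g(\alpha+1/K-x)$ is concave and nondecreasing. Hence

$$0\le\psi_\alpha[V](s)-\psi_\alpha[V'](s)=\varphi(y)-\varphi(y')\le\varphi(y)-\varphi(\vartheta y)\le(1-\vartheta)(\varphi(y)-\varphi(0)).$$

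Since $\alpha+1/K\le H-h$ and $g(x)\ge x$,

$$\varphi(y)-\varphi(0)=g(\alpha+1/K)-g(\alpha-V(s))\le b_h+V(s)-\alpha\le2b_h.$$

The claim follows from $1-\vartheta\le\log(HK+1)/H\le\iota/H$. ∎

## B Proof of the Upper Bounds of Suboptimality

Call weights $w$ *$\Gamma$-accurate on $[p,q]$* if $w\ge0$, $w_q=0$, and

$$0\le\rho_{h,i}(V_{h+1}[w_{h+1}])-w_{h,i}\le\Gamma_{h,i}\qquad\text{for all }p\le h<q,\ i\in[d].$$

We will use the identity

$$\|\mathbf 1_i\|_{M^{-1}}^2=\max_{y\ne0}\frac{y_i^2}{y^\top My}\qquad(M\succ0).\tag{5}$$

Taking $y=\mathbf 1_i$ shows that $u_{h,i}^2$, $u_{h,i,k}^2$ and $\bar u_{h,i}^2$ are all at least $1/(K+1)\ge1/K^2$.

**Lemma B.1.** Consider the regression at $(h,i)$ on a fixed set of trajectories, with ridge term $\gamma\mathbf I$, covariance matrix $\Lambda$, and $u=\|\mathbf 1_i\|_{\Lambda^{-1}}$. For a fixed $F$ with $|F|\le c$,

$$\hat{\mathbb E}F-\mathbb E_{\mu_{h,i}^0}F=Z+e,\qquad|e|\le cu\sqrt{\gamma d}.$$

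Conditionally on the step-$h$ state-action pairs, $\mathbb E\exp(xZ)\le\exp(x^2c^2u^2/2)$ for all $x\in\mathbb R$.

*Proof.* Let $z=(\mathbb E_{\mu^0_{h,j}}F)_{j\in[d]}$ and $\omega^\tau=\mathbf 1_i^\top\Lambda^{-1}\phi_h^\tau$. The decomposition holds with

$$Z=\sum_\tau\omega^\tau\big(F(s_{h+1}^\tau)-\langle\phi_h^\tau,z\rangle\big),\qquad e=-\gamma\mathbf 1_i^\top\Lambda^{-1}z.$$

By Cauchy–Schwarz, $|e|\le\gamma u\|z\|_{\Lambda^{-1}}\le cu\sqrt{\gamma d}$. The terms of $Z$ are conditionally independent and centered, and $\sum_\tau(\omega^\tau)^2\le u^2$. Hoeffding's lemma gives the last claim. ∎

### B.1 The Full-Sample Pass

**Lemma B.2.** With probability at least $1-\delta/2$, the output of Algorithm 1 is $\Gamma$-accurate on $[1,H]$ with $\Gamma_{h,i}=10\sqrt{d\iota}\,b_hu_{h,i}$.

*Proof.* Put $x_H=0$. At step $h$, the function $U$ equals $V_{h+1}[x_{h+1}]-V_{h+1}[x_{h+1}]_{\min}$. It thus belongs to a fixed set of at most $(K+1)^d$ functions, each with values in $[0,1+R_{h+1}]\subseteq[0,H-h]$.

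Apply Lemma B.1 with $c=b_h$ to every possible $\psi[U]-\psi[U]_{\min}$. By a union bound over $h,i,\psi,U$, the probability that some $|Z|$ exceeds $b_hu_{h,i}\sqrt{6d\iota}$ is at most

$$2dH^2K(K+1)^de^{-3d\iota}\le\delta/2.$$

Outside this event, every regression error is at most $4\sqrt{d\iota}\,b_hu_{h,i}$. Proposition 4.1 then gives

$$\rho_{h,i}(U)-b_h/K-8\sqrt{d\iota}\,b_hu_{h,i}\le\ell_{h,i}\le\rho_{h,i}(U),\qquad0\le\rho_{h,i}(U)\le R_h.$$

Therefore $\ell_{h,i}-R_h/K\le x_{h,i}\le\rho_{h,i}(U)$. Add $V_{\min}$, and use $R_h\le b_h$ and $1/K\le u_{h,i}$. ∎

### B.2 The Batched Descent

**Lemma B.3.** For every dataset and every merge, $0\le\underline w_h\le w_h^t\le w_h^{t-1}\le q-h$ for $h\in[p,q]$ and $t\ge1$. For $h\in[p,m]$, the functions $V_{h+1}^t$ take values in $[0,H-h]$ and satisfy

$$\sigma(V_{h+1}^{t-1})\le V_{h+1}^t\le V_{h+1}^{t-1}.\tag{6}$$

*Proof.* We use induction over phases, with the hypothesis that $0\le w_h\le q'-h$ on each block with right endpoint $q'$. It gives $0\le\underline c\le\overline c\le q-m$, so $0\le\underline w_h\le w_h^0\le q-h$.

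By induction on $t$, each term in (3) is at most $w_{h,i}^{t-1}$. This proves the first claim and the hypothesis for the next phase. Also $w_h^t\ge\sigma(w_h^{t-1})$, whether or not step $h$ is updated. Proposition 4.2(i) gives (6). ∎

**Lemma B.4.** Let $\Gamma_{h,i}=73J\iota^{3/2}b_h\bar u_{h,i}$. With probability at least $1-\delta/2$, every $\ell_{h,i}^t$ computed by Algorithm 2 satisfies

$$\rho_{h,i}(V_{h+1}^{t-1})-\Gamma_{h,i}\le\ell^t_{h,i}\le\rho_{h,i}(V_{h+1}^{t-1}).\tag{7}$$

*Proof.* Fix a phase and a triple $(h,i,\psi)$ used in it. Let $F_k$ be the function regressed on batch $k$. It is determined by earlier batches. By Lemma B.3 and Propositions 4.1 and 4.2, $|F_k|\le\eta_h$ for every dataset.

When $\ell_{h,i}^t$ is computed, telescoping gives

$$z_{h,i,\psi}-\mathbb E_{\mu_{h,i}^0}\psi[V_{h+1}^{t-1}]=\sum_k\big(\hat{\mathbb E}^k_{h,i}F_k-\mathbb E_{\mu^0_{h,i}}F_k\big)=\sum_k(Z_k+e_k).$$

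The sums run over the batches opened so far in the phase, and $Z_k,e_k$ come from Lemma B.1. Write $A=A_{h,i}$. Since $\gamma=1/(dT)$,

$$\sum_k|e_k|\le\eta_hT^{-1/2}\sum_ku_{h,i,k}\le\eta_h\sqrt A.$$

Let $\mathcal F_{k-1}$ be generated by all batches before $k$ together with the step-$h$ state-action pairs of batch $k$. Then $F_k$ and $u_{h,i,k}$ are $\mathcal F_{k-1}$-measurable, and $Z_k$ is $\mathcal F_k$-measurable. The batches are independent, so Lemma B.1 applies conditionally on $\mathcal F_{k-1}$.

Apply Lemma D.2 with $a_0=1/(K+1)$ and $\delta'=\delta/(2JdH^2K)$. We have $a_0\le A\le dT^2$ and $J\le H$, so

$$\frac{a_0+A}{a_0\delta'^2}\le\frac{144\,d^3H^{10}K^3}{\delta^2}\le e^{10\iota}.$$

Thus $|\sum_kZ_k|\le\eta_h\sqrt{20\iota A}$ throughout the phase, with probability at least $1-\delta'$. There are at most $JdH^2K$ choices of a phase and a triple. So, with probability at least $1-\delta/2$, all errors are at most $6\eta_h\sqrt{\iota A}$.

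Proposition 4.1 now gives the upper bound in (7). Since $A\le T^2\bar u_{h,i}^2$, it also gives

$$\rho_{h,i}(V_{h+1}^{t-1})-\ell_{h,i}^t\le12\eta_h\sqrt\iota\,T\bar u_{h,i}+b_h/K\le73J\iota^{3/2}b_h\bar u_{h,i}.\qquad∎$$

**Lemma B.5.** On the event of Lemma B.4, the output of Algorithm 2 is $\Gamma$-accurate on $[1,H]$.

*Proof.* The initial weights are accurate on singleton blocks. Assume accuracy on $[p,m]$ and on $[m+1,q]$. The right block does not change during the merge, so we need only consider $h\in[p,m]$.

*Step 1: initialization.* We claim that

$$\underline w_{h,i}\le\rho_{h,i}(V_{h+1}[\underline w_{h+1}]),\qquad w^0_{h,i}\ge\rho_{h,i}(V^0_{h+1})-\Gamma_{h,i}.\tag{8}$$

For $h<m$, this follows from accuracy on $[p,m]$, because steps $h$ and $h+1$ are shifted by the same constant. For $h=m$, it follows from $w_m=0$ and $\underline c\le\rho_{m,i}(V_{m+1}[w_{m+1}])\le\overline c$, which holds by Proposition 4.1 and Lemma B.3.

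*Step 2: the weights do not fall too far.* Suppose $w_{h,i}^{t-1}\ge\rho_{h,i}(V_{h+1}^{t-1})-\Gamma_{h,i}$. By (7) and (6),

$$w_{h,i}^t\ge\min\{w_{h,i}^{t-1},\ell^t_{h,i}\}\ge\rho_{h,i}(V_{h+1}^{t-1})-\Gamma_{h,i}\ge\rho_{h,i}(V_{h+1}^t)-\Gamma_{h,i}.$$

Starting from (8), this inequality therefore holds at $t=2H$.

*Step 3: the weights become pessimistic.* Let $\sigma^t$ be the $t$-fold iterate of $\sigma$. We show by induction that, for $1\le t\le2H-h$,

$$w_{h,i}^t\le\max\big\{\sigma^t(w_{h,i}^0),\ \rho_{h,i}(V_{h+1}^{t-1})\big\}.\tag{9}$$

The first term in (3) is at most $\rho_{h,i}(V_{h+1}^{t-1})$, by (8) and $\underline w_{h+1}\le w_{h+1}^{t-1}$. The third term obeys the same bound by (7). For $t=1$, the second term equals $\sigma(w_{h,i}^0)$. For $t\ge2$, the induction hypothesis bounds it by the larger of $\sigma^t(w_{h,i}^0)$ and

$$\sigma(\rho_{h,i}(V_{h+1}^{t-2}))\le\rho_{h,i}(\sigma(V_{h+1}^{t-2}))\le\rho_{h,i}(V_{h+1}^{t-1}),$$

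where we used Proposition 4.2(i) and (6). This proves (9).

Now take $t=2H-h\ge H$, the time of the last update at step $h$. For TV,

$$\sigma^t(w_{h,i}^0)\le w_{h,i}^0-R_m\le\underline w_{h,i}.$$

In the superlinear case,

$$\sigma^t(w_{h,i}^0)\le\frac{H+1/K}{HK+1}-\frac1K=0\le\underline w_{h,i}.$$

We already showed $\underline w_{h,i}\le\rho_{h,i}(V_{h+1}^{t-1})$, so (9) gives $w_{h,i}^t\le\rho_{h,i}(V_{h+1}^{t-1})$. Step $h+1$ does not change after time $2H-h-1=t-1$. Hence this inequality holds for the final weights. ∎

### B.3 Proof of Theorem 5.1

Work on the events of Lemmas B.2 and B.4. Let $w$ be the output of either algorithm, with its corresponding $\Gamma$, and write $V_h=V_h[w_h]$.

Both outputs are accurate, so monotonicity gives $\hat w_{h,i}\le\rho_{h,i}(V_{h+1}[\hat w_{h+1}])$ for $h<H$. Backward induction in (2) then yields

$$0\le V_h\le V_h[\hat w_h]\le V_h^{\hat\pi}\le V_h^\star.$$

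Fix $\zeta>0$. For $h<H$, choose $\mu_{h,i}$ such that

$$\mathbb E_{\mu_{h,i}}V_{h+1}+\lambda D(\mu_{h,i}\|\mu_{h,i}^0)\le\min\big\{\rho_{h,i}(V_{h+1})+\zeta,\ \mathbb E_{\mu_{h,i}^0}V_{h+1}\big\}.$$

This is possible because $\mu_{h,i}^0$ is itself a candidate. Put $\mu_{H,i}=\mu^0_{H,i}$ and $P_h=\sum_i\phi_i\mu_{h,i}$. Since $0\le V_{h+1}\le V_{h+1}^\star$, we have $P\in\mathcal U^\lambda(P^0)$.

Using $\mu_{h,i}$ as a candidate in $\rho_{h,i}(V^\star_{h+1})$ gives

$$\rho_{h,i}(V_{h+1}^\star)-w_{h,i}\le\mathbb E_{\mu_{h,i}}[V_{h+1}^\star-V_{h+1}]+\zeta+\Gamma_{h,i}.$$

With $a=\pi_h^\star(s)$, it follows that

$$V_h^\star(s)-V_h(s)\le\mathbb E_{P_h(\cdot|s,a)}[V_{h+1}^\star-V_{h+1}]+\zeta+\sum_i\phi_i(s,a)\Gamma_{h,i}.$$

Unroll this inequality, use $V_H=V_H^\star$, and let $\zeta\to0$. We obtain

$$\mathrm{SubOpt}(\hat\pi,s)\le\sup_{P\in\mathcal U^\lambda(P^0)}\sum_{h<H}\mathbb E^{\pi^\star,P}\Big[\sum_i\phi_i(s_h,a_h)\Gamma_{h,i}\,\Big|\,s_1=s\Big].$$

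The two choices of $\Gamma$ give (a) and (b). ∎

### B.4 Proof of Corollary 5.3 and Proposition 5.4

Fix $h,i,s,P$, and let $y=\mathbb E^{\pi^\star,P}[\phi_i^2(s_h,a_h)\mid s_1=s]$. By Jensen's inequality, the corresponding expectation of $\phi_i$ is at most $\sqrt y$.

In case (a), (4) and (5) give $yu_{h,i}^2\le1/(c^\dagger K)$. Hence $\Phi(\Lambda,s)\le dB/\sqrt{c^\dagger K}$.

In case (b), they give $y\bar u_{h,i}^2\le1/(c^\dagger nT)\le2/(c^\dagger K)$. Hence $\Phi(\bar\Lambda,s)\le\sqrt2\,dB/\sqrt{c^\dagger K}$. The corollary follows from Theorem 5.1.

For the proposition, apply Lemma D.3 on the range of $\Sigma_h$ to the vectors $(\Sigma_h^+)^{1/2}\phi_h^\tau$ of one batch. The batch Gram matrix is at least $n\Sigma_h/2$, except with probability $de^{-n/(8\kappa)}\le\delta/(HT)$. Take a union bound over steps and batches. ∎

## C Proof of the Information-Theoretic Lower Bound

### C.1 Construction of Hard Instances

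We follow Liu and Xu (2024) and Tang et al. (2025) in using two states, hypercube actions and Assouad's method. In our instances the hidden bits control rare failures of the factors, and the data show these factors only through mixtures.

**Choice of $\epsilon_0$.** For TV, put $L_h=1$. In the superlinear case, for $h<H$, let $L_h\ge1$ attain the supremum defining $g(H-h)$, so that

$$b_h=L_h(H-h)-\lambda f(L_h).$$

Let $L=\max_{h<H}L_h$. In both cases $b_h\le LR_0$. We require

$$\epsilon_0\le\min\Big\{\frac1{4HL},\ \frac1{\sqrt{128\,T\log(100dHT)}}\Big\}.\tag{10}$$

In the superlinear case we also require

$$\lambda f\Big(\frac{1-\epsilon L_h}{1-\epsilon}\Big)\le\frac{\epsilon b_h}2\qquad\text{for all }h<H,\ 0<\epsilon\le\epsilon_0.\tag{11}$$

This holds for small $\epsilon_0$, because $f(1)=f'(1)=0$.

For KL and $\chi^2$, (10) already implies (11). In these cases $L_h=e^{(H-h)/\lambda}$ and $L_h=1+(H-h)/(2\lambda)$, respectively. Both satisfy $\lambda(L_h-1)\le b_h$ and $f(1-y)\le y^2$ on $[0,1]$. So the left side of (11) is at most $2\epsilon^2L_hb_h\le\epsilon b_h/2$.

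**Factors.** An instance is indexed by $\xi\in\{0,1\}^{H\times M}$. We take $M=1$ in family (a) and $M=\lfloor(d-2)/2\rfloor$ in family (b). Let $\delta_\pm$ be the point masses at $s_\pm$. The coordinates are as follows.

- Two coordinates $+$ and $-$ have factors $\delta_+$ and $\delta_-$.
- There are $2M$ *test* coordinates $(j,y)\in[M]\times\{0,1\}$. At step $h$, the factor is $\delta_+$ if $y=\xi_{h,j}$. Otherwise it is $(1-\epsilon_h)\delta_++\epsilon_h\delta_-$, and we call it *faulty*.
- Family (a) has two further disjoint groups $N_0,N_1$, each with $l=\lfloor(d-4)/2\rfloor\ge d/7$ coordinates. At step $h$, the factors in $N_y$ equal $\delta_-$ if $y=\xi_{h,1}$, and $\delta_+$ otherwise.

Any leftover coordinate is unused.

**Features.** At $s_-$, every action has feature $\mathbf 1_-$. At $s_+$, there are three kinds of actions.

- *Wait* has feature $\mathbf 1_+$.
- *Commit to $a\in\{0,1\}^M$* has feature $\frac1M\sum_j\mathbf 1_{(j,a_j)}$.
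- In family (b), *probe* $(j,y)$ has feature $\frac12\mathbf 1_{(j,y)}+\frac12\mathbf 1_-$. In family (a), each step $h$ has its own two probes, with features
$$\tfrac12\mathbf 1_{(1,y)}+\tfrac{1-\epsilon_h}2\mathbf 1_-+\tfrac{\epsilon_h}{2l}\sum_{i\in N_y}\mathbf 1_i,\qquad y\in\{0,1\}.$$

**Rewards.** The vector $\theta_h$ is zero outside the test coordinates. On them it equals

$$\bar r_h=\tfrac12(R_{h-1}-R_h+R_0/H)\in[R_0/(2H),\,1].$$

Put $v_h=\sum_{t>h}\bar r_t=\frac12R_h+\frac12R_0(H-h)/H$. Then $v_h\in[R_h/2,R_h]$, and $v_h=H-h$ in the superlinear case. By (10), $\epsilon_hb_h\le\bar r_h$.

**Data.** The initial state is uniform. At $s_+$ and step $h$, the behavior policy plays each of that step's $2M$ probes with probability $p_h$, and waits otherwise. We take $p_h=1/(4H)$ in family (a) and $p_h=1/(2K\epsilon_h^2)$ in family (b). In both families $2Mp_h\le1/(2H)$, so

$$1/4\le\Pr(s_h=s_+)\le1/2\qquad\text{for all }h.$$

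### C.2 Proof of Theorem 5.5

**Step 1: the cost of a wrong decision.** Every policy has value $0$ at $s_-$. Committing to $\xi_h$ at each step is optimal and gives $V_{h+1}^\star(s_+)=v_h$. Indeed, a superlinear divergence forbids any change to $\delta_+$. For TV, a change is unprofitable because $v_h\le\lambda$. Thus $\pi^\star$ uses only the test coordinates and the coordinate $-$.

Fix a policy $\pi$, and let $\Delta_h=V_h^\star(s_+)-V_h^\pi(s_+)\ge0$. For $h<H$, put $v=V^\pi_{h+1}(s_+)=v_h-\Delta_{h+1}$. We claim that each faulty factor satisfies

$$\rho_{h,i}(V_{h+1}^\pi)\le v-\tfrac12\epsilon_hb_h+\epsilon_hL\Delta_{h+1}.\tag{12}$$

For TV, this follows from $\rho_{h,i}(V^\pi_{h+1})\le(1-\epsilon_h)v$ and $v_h\ge b_h/2$. In the superlinear case, use the candidate $(1-\epsilon_hL_h)\delta_++\epsilon_hL_h\delta_-$. By (11), its objective is at most

$$(1-\epsilon_hL_h)v+\epsilon_h\lambda f(L_h)+\tfrac12\epsilon_hb_h=v-\tfrac12\epsilon_hb_h+\epsilon_hL_h\Delta_{h+1}.$$

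This proves (12).

By (12), a commit with a fraction $x$ of wrong bits has

$$V^\star_h(s_+)-Q_h^\pi(s_+,a)\ge(1-\epsilon_hL)\Delta_{h+1}+\tfrac12x\epsilon_hb_h.$$

Any other action earns at most $\bar r_h/2$ and has continuation value at most $v$. Since $\epsilon_hb_h\le\bar r_h$, it satisfies the same inequality with $x=1$.

Let $q_{h,j}(\xi)$ be the probability that $\pi_h(\cdot|s_+)$ does not choose a commit with $a_j=\xi_{h,j}$. Put $q_h=\frac1M\sum_jq_{h,j}(\xi)$. Averaging over actions gives

$$\Delta_h\ge(1-\epsilon_0L)\Delta_{h+1}+\tfrac12b_h\epsilon_hq_h.$$

Since $(1-\epsilon_0L)^H\ge3/4$ and $b_H=0$, we conclude that

$$\mathrm{SubOpt}(\pi,s_+)\ge\frac14\sum_hb_h\epsilon_hq_h.\tag{13}$$

**Step 2: the bits cannot be learned.** Let $\xi,\xi'$ differ only at $(h,j)$. In family (a), each probe played by the behavior policy leads to $s_-$ with probability exactly $1/2$. So the two data distributions coincide.

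In family (b), only two probes at step $h$ are affected, and their failure probabilities $1/2$ and $(1+\epsilon_h)/2$ are exchanged. By the chain rule, the KL divergence between the data distributions is at most

$$K\cdot\frac{p_h}2\cdot\frac{\epsilon_h}2\log\frac{1+\epsilon_h}{1-\epsilon_h}\le Kp_h\epsilon_h^2=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Every policy satisfies $q_{h,j}(\xi)+q_{h,j}(\xi')\ge1$. Hence, in both families, the output of any algorithm satisfies

$$\mathbb E_\xi q_{h,j}(\xi)+\mathbb E_{\xi'}q_{h,j}(\xi')\ge1/2.$$

Let $Y=\sum_hb_h\epsilon_hq_h/\sum_hb_h\epsilon_h\in[0,1]$. Averaging over $\xi$ gives an instance with $\mathbb EY\ge1/4$, and hence $\Pr(Y\ge1/8)\ge1/7$. By (13), the gap is at least $\frac1{32}\sum_hb_h\epsilon_h$ on this event.

**Step 3: the uncertainty is small.** Suppose $\mathbf 1_i=\sum_\tau\omega^\tau\phi_h^\tau+e$. By (5) and Cauchy–Schwarz, the covariance matrix $\Lambda$ with ridge term $\gamma\mathbf I$ satisfies

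$$\|\mathbf 1_i\|_{\Lambda^{-1}}^2\le\|\omega\|_2^2+\|e\|_2^2/\gamma.\tag{14}$$

If $e=0$, Cauchy–Schwarz also shows that the Gram matrix is at least $\mathbf 1_i\mathbf 1_i^\top/\|\omega\|_2^2$.

*Family (b).* In each batch, the count of each step-$h$ probe has mean at least $np_h/4$, and the count of $s_h=s_-$ has mean at least $n/2$. Since $K\ge T$, condition (10) gives

$$np_h\ge\frac1{4T\epsilon_h^2}\ge32\log(100dHT).$$

Apply the Chernoff bound and a union bound over at most $dHT$ counts. With probability at least $0.99$, every batch contains each probe at least $n_h:=np_h/8$ times, and contains $s_-$ at least $n/4\ge n_h$ times.

The vector $\mathbf 1_{(j,y)}$ is twice the probe feature minus $\mathbf 1_-$. Spreading the weights evenly over the occurrences gives $e=0$ and $\|\omega\|_2^2\le5/n_h$. The same bound holds for $\mathbf 1_-$. By (14), $u_{h,i,k}^2\le160T\epsilon_h^2$, and so $\bar u_{h,i}\le13\epsilon_h$.

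*Family (a).* In the whole dataset, each of the $3H$ corresponding counts has mean at least $K/(16H)$. Since $3He^{-K/(128H)}\le0.01$, with probability at least $0.99$ all of them are at least $N:=K/(32H)\ge2.5d/\epsilon_h^2$. We have

$$\mathbf 1_{(1,y)}=2\phi_{\rm probe}-(1-\epsilon_h)\mathbf 1_--\frac{\epsilon_h}l\sum_{i\in N_y}\mathbf 1_i.$$

So (14) with $\gamma=1$ gives $u_{h,i}^2\le5/N+\epsilon_h^2/l\le9\epsilon_h^2/d$. For the coordinate $-$, it gives $u_{h,i}^2\le1/N\le\epsilon_h^2/d$.

The events of Steps 2 and 3 hold together with probability at least $1/7-0.01>1/8$. The statements about $\Phi$ follow from $\sum_i\phi_i=1$. ∎

### C.3 Proof of Corollary 5.6

Use family (b) with $\epsilon_h=M/\sqrt{80c^\dagger K}\le\epsilon_0$ for all $h$. Since $M\ge d/4$,

$$K\epsilon_h^2\ge\frac{d^2}{1280c^\dagger}\ge80dH,$$

so Theorem 5.5 applies, with $p_h=40c^\dagger/M^2$.

On the event of Step 3, for each test coordinate $i$, every batch Gram matrix is at least

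$$\frac{n_h}5\mathbf 1_i\mathbf 1_i^\top=\frac{nc^\dagger}{M^2}\mathbf 1_i\mathbf 1_i^\top.$$

It is also at least $\frac n4\mathbf 1_-\mathbf 1_-^\top$. Under $\pi^\star$, we have $\phi_i\le1/M$ on the test coordinates, $\phi_-\le1$, and $\phi_i=0$ elsewhere. Thus every batch satisfies (4). Finally,

$$\frac1{32}\sum_hb_h\epsilon_h=\frac{MB}{32\sqrt{80c^\dagger K}}\ge\frac{dB}{1200\sqrt{c^\dagger K}}.\qquad∎$$

## D Auxiliary Lemmas

**Lemma D.1.** Let $V$ be bounded.

(i) (Tang et al., 2025, Section 4.1.) For TV, $\rho_{h,i}(V)=\mathbb E_{\mu_{h,i}^0}\min\{V,V_{\min}+\lambda\}$.

(ii) (Ben-Tal and Teboulle, 2007, Theorem 4.2.) In the superlinear case, $\rho_{h,i}(V)=\sup_{\alpha\in\mathbb R}\{\alpha-\mathbb E_{\mu_{h,i}^0}g(\alpha-V)\}$.

**Lemma D.2** (Abbasi-Yadkori et al., 2011, Theorem 1, in dimension one). Let $(\mathcal F_k)$ be a filtration, let $Z_k$ be $\mathcal F_k$-measurable, and let $u_k>0$ be $\mathcal F_{k-1}$-measurable. Suppose $\mathbb E[e^{xZ_k}\mid\mathcal F_{k-1}]\le e^{x^2c^2u_k^2/2}$ for all $x\in\mathbb R$. Put $A_N=\sum_{k\le N}u_k^2$. For $a_0>0$, with probability at least $1-\delta'$, every $N$ satisfies

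$$\Big(\sum_{k\le N}Z_k\Big)^2\le c^2(a_0+A_N)\log\frac{a_0+A_N}{a_0\delta'^2}.$$

**Lemma D.3** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_n\in\mathbb R^r$ be independent, with $\mathbb E[X_jX_j^\top]=\mathbf I$ and $\|X_j\|_2^2\le\kappa$. Then $\sum_jX_jX_j^\top\succeq\frac n2\mathbf I$ with probability at least $1-re^{-n/(8\kappa)}$.
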